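\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Square-Root Law for Rehearsal Scale and Model Capacity in Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rehearsal protects a continual learner from forgetting, but every replayed sample costs a gradient evaluation. We determine the best performance that a given amount of rehearsal can buy. Tasks with convex Lipschitz losses arrive in arbitrary order and may conflict. The model has $p$ parameters, the losses are $L$-smooth ($L=\infty$ is allowed), and the learner may replay $s$ samples per task. We prove that, up to logarithmic factors, the smallest gap to joint training that can be maintained around task $t$ is
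\[
\sqrt{\frac{\min\{\sqrt p,\;L,\;(st)^{1/3},\;t\}}{st}} .
\]
The upper bound holds at all times under a hard per-task budget. The lower bound holds for all randomized first-order learners with unlimited storage, once $p$ is at least logarithmic. For smooth losses, staying near the joint optimum throughout the stream therefore costs about as much as one offline training run, whatever the capacity. Without smoothness, the necessary rehearsal grows as the square root of the number of parameters, until it reaches the cost of periodic retraining. We also prove that ordinary replay, which takes one gradient from each randomly drawn sample, cannot improve on periodic retraining by more than logarithmic factors.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{model} that stays in service must absorb new tasks while remaining good on the old ones. Training on the newest task alone causes catastrophic forgetting \cite{mccloskey}. Retraining on all data after each task avoids it, at a high price. Rehearsal lies between these extremes: the learner revisits a limited number of old samples whenever a task arrives \cite{rolnick}. Its basic design parameter is that number, the rehearsal scale.

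He, Bai and Yang \cite{he} asked how the rehearsal scale and the model capacity together determine performance. They studied a least-squares learner on Gaussian tasks and reported that more rehearsal need not help. Results of this type describe one estimator on one data model. They leave the underlying question open: how much rehearsal does a model of a given size \emph{need}, if the rehearsal is used as well as possible?

We answer this question for convex learning, up to logarithmic factors. We measure rehearsal by the number of gradient evaluations on old samples, and performance by the gap to joint training on all tasks seen so far. Our contributions are the following.
\begin{itemize}
\item We give a multiscale rehearsal learner whose gap is $\tilde O(\sqrt{\min\{\sqrt p,L\}/(st)})$ in every round $t$. It needs no strong convexity, no common solution of the tasks and no assumption on their order. To our knowledge, the best earlier rate in this generality is the $(st)^{-1/3}$ of periodic retraining.
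\item We prove that the better of these two methods is optimal among all first-order learners. This gives the dependence of the optimal error on rehearsal scale, capacity, smoothness and time simultaneously.
\item We prove that ordinary replay cannot reach the new rate, even for small smooth models. The improvement requires evaluating the same sample more than once.
\end{itemize}

\section{Related Work}

Empirical work increasingly treats computation, and not storage, as the scarce resource in continual learning \cite{prabhu}. In continual pretraining, for example, a main design choice is the share of each update spent on replay \cite{ibrahim}. Our model follows this view.

Much of the theory concerns the forgetting of a fixed algorithm without rehearsal \cite{evron,lin,schliserman}. Analyses of rehearsal in linear regression \cite{banayeeanzade,deng,he} compute the errors of particular estimators, and Mahdaviyeh et al.\ \cite{mahdaviyeh} show that replay can increase forgetting. Chen, Papadimitriou and Peng \cite{chen} prove lower bounds for all algorithms, but their resource is memory.

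The closest work is that of Mavrothalassitis et al.\ \cite{mavro}. They introduced the problem of minimizing every prefix average of a sequence of losses with few gradient evaluations. Their guarantees require smoothness and strong convexity, and they name the removal of strong convexity as a direction for future work. We remove both assumptions and obtain matching bounds. The exponent $1/3$ for restarted gradient descent, and its optimality under noisy gradient feedback, go back to non-stationary stochastic optimization \cite{besbes}. Theorem~\ref{thm:unpaired} is a counterpart of that lower bound for continual learning.

Our proofs borrow several ideas. Paired gradients come from SVRG \cite{svrg}, and tree-structured variance reduction appears in private optimization \cite{asi}. Averages of tangent planes are the accuracy certificates of \cite{nor}. Carmon, Livni and Yehudayoff \cite{carmon} exploit the fact that the gap between a convex loss and its tangent has small variance when it has small mean. Sakaue \cite{sakaue} recently obtained minimax, dimension-dependent small-loss regret bounds without smoothness. Lemma~\ref{lem:online}(a) is a bound of that kind, and we claim no priority for its dependence on $p$. We prove the form we need by exponential weights on a surrogate loss, in the style of \cite{metagrad}. We also use ghost iterates \cite{njls}, the PAC-Bayes margin argument \cite{langford} and Feldman's packing of spherical caps \cite{feldman}.

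\section{Preliminaries}

\textbf{Data.} In round $t=1,\dots,T$ the learner receives task $t$. This is a finite dataset $\mathcal D_t$ of any size, and we identify each sample with its loss function $f$. The task loss $f_t$ is the mean of the losses in $\mathcal D_t$. Parameters lie in the Euclidean unit ball $W\subset\R^p$, and we call $p$ the capacity.

\begin{assumption}\label{as:convex}
Every sample loss $f:\R^p\to\R$ is convex. It comes with a fixed choice of subgradient $\nabla f$, and $\|\nabla f(w)\|\le1$ on $W$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For some $L\in[1,\infty]$, every $\nabla f$ is $L$-Lipschitz on $\R^p$. The value $L=\infty$ imposes no condition.
\end{assumption}

\begin{remark}
Other radii and Lipschitz constants follow by rescaling. Nothing is assumed about the similarity of the tasks.
\end{remark}

\textbf{Evaluation metric.} At the end of round $t$ the learner outputs $\hat w_t\in W$. Put
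\[
S_t=\sum_{i\le t}f_i,\qquad \Delta_t(w)=S_t(w)-\min_WS_t,\qquad \G_t=\frac{\Delta_t(\hat w_t)}{t}.
\]
The \emph{gap to joint training} $\G_t$ is the average error over all tasks seen, minus its smallest possible value. That average is called the generalization error in \cite{he}. If the tasks share a minimizer, the memory error $\frac1{t-1}\sum_{i<t}[f_i(\hat w_t)-f_i(\hat w_i)]$ is at most $2\G_t$.

\textbf{Rehearsal scale.} An \emph{evaluation} in round $t$ selects a sample $f\in\mathcal D_i$ with $i\le t$ and a point $w\in W$. It returns $f(w)$ and $\nabla f(w)$. It is a \emph{rehearsal} if $i<t$. A learner has rehearsal scale $s\in\{1,2,\dots\}$ if it makes at most $s$ rehearsals per round. Evaluations are its only access to the losses. Storage, randomness and other computation are free.

\textbf{The multiscale learner.} Let $H=1+\lfloor\log_2T\rfloor$. For each level $v\in\{0,\dots,H-1\}$ and each positive multiple $\tau$ of $2^v$ there is a \emph{session} $(v,\tau)$. It occupies rounds $\tau,\dots,\tau+2^v-1$ and minimizes $S_\tau$.

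Exactly one of $\tau-2\cdot2^v$ and $\tau-3\cdot2^v$ is a multiple of $2^{v+1}$. Call it $\tau'$. If $\tau'>0$, the \emph{parent} of the session is $(v+1,\tau')$. The parent ends before round $\tau$ and hands over its iterates and a vector $G'$. Otherwise there is no parent, and we set $\tau'=0$ and $G'=0$. The session makes $n=\lfloor s2^v/(4H)\rfloor$ steps. Step $j$ is as follows.
\begin{enumerate}
\item An online rule chooses $w_j\in W$ from $G'$ and $g_1,\dots,g_{j-1}$.
\item Draw uniformly a task $i\le\tau$, a sample $f\in\mathcal D_i$ and, if there is a parent, one of its iterates $a$.
\item Compute $g_j=\nabla f(w_j)-\one\{i\le\tau'\}\nabla f(a)$.
\end{enumerate}
The session hands over its iterates and $G=G'+\frac\tau n\sum_jg_j$. Its model is the mean of its iterates. If $L\le\sqrt p$, the online rule is projected dual averaging. Otherwise it is exponential weights. Appendix~\ref{app:upper} gives the tuning and the level whose model is output.

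Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

\section{Main Results}

We state three theorems: an upper bound, a matching lower bound, and a stronger lower bound for ordinary replay. Define
\[
\kappa_t=\min\{\sqrt p,\;L,\;(st)^{1/3},\;t\}.
\]

\begin{theorem}[Achievable error]\label{thm:upper}
Let $\delta\in(0,1/2]$ and $\Lambda=\log(2sT/\delta)$. There is a learner that makes at most $s$ evaluations per round, those on the current task included, with the following property. Under Assumptions~\ref{as:convex} and~\ref{as:smooth}, with probability at least $1-\delta$,
\[
\G_t\le C\Lambda^2\sqrt{\frac{\kappa_t}{st}}\qquad\text{for all }t\le T.
\]
This holds even if each task is chosen after seeing the learner's earlier outputs.
\end{theorem}

The proof is in Appendices~\ref{app:tools} and~\ref{app:upper}.

\textbf{For smooth losses, continual learning is almost as efficient as offline learning.} With $L=O(1)$ the gap is $\tilde O((st)^{-1/2})$ at every capacity. This is the guarantee that stochastic gradient descent would give if the entire budget of the first $t$ rounds were spent on the objective of round $t$ alone. The learner attains it for all $t$ at once.

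The idea is the following. Between a level-$v$ session and its parent, the average loss changes by about $\eta=2^v/t$. The parent's tangent planes lie below the sample losses, and at every nearly optimal point their mean distance from the losses is $O(\eta)$. As a result, the differences $g_j$ act like noise of variance $\min\{\sqrt p,L\}\eta$. Without smoothness their actual variance can be of order one, and the proof controls only their effect on nearly optimal points. Accuracy $\varepsilon$ takes about $\min\{\sqrt p,L\}\eta/\varepsilon^2$ steps, which are spread over $\eta t$ rounds. The cost per round is thus the same on every level.

\begin{theorem}[Unavoidable error]\label{thm:lower}
Let $T\ge6$ and $L\in[1,\infty]$. Consider any randomized learner that makes at most $Q\ge1$ evaluations in total, of which at most $sT$ are rehearsals. If $p\ge C\log(QT)$, there are a fixed task sequence satisfying Assumptions~\ref{as:convex} and~\ref{as:smooth} and a round $t\in(T/2,T]$ such that
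\[
\E\,\G_t\ge c\sqrt{\frac{\kappa_T}{sT}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The learner may schedule its rehearsals as it likes, and may spend $e^{cp}$ evaluations on current tasks. Some condition linking $p$ and $Q$ is needed, because a learner that can tabulate each task loss on a fine net never has to rehearse.

\textbf{Without smoothness, rehearsal must grow as the square root of capacity.} Table~\ref{tab:regimes} lists the regimes. In the second one, a model with four times as many parameters needs twice the rehearsal to keep the same worst-case gap. This cost is specific to continual learning: offline, the rate for the same losses does not depend on $p$ \cite{njls}.

\begin{table}[h]
\centering
\caption{Optimal gap to joint training, up to logarithmic factors.}
\label{tab:regimes}
\begin{tabular}{lll}
\toprule
Smallest term in $\kappa_t$ & Optimal gap & Attained by\\
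\midrule
$L$ & $L^{1/2}(st)^{-1/2}$ & multiscale rehearsal\\
$\sqrt p$ & $p^{1/4}(st)^{-1/2}$ & multiscale rehearsal\\
$(st)^{1/3}$ & $(st)^{-1/3}$ & periodic retraining\\
$t$ & $s^{-1/2}$ & retraining after every task\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Critical capacity]
For $L=\infty$ and $s\le t^2$, the optimal gap grows as $p^{1/4}$ until $p\approx(st)^{2/3}$ and is constant afterwards. Above this capacity, reusing earlier computation gains at most logarithmic factors in the worst case.
\end{remark}

Call a learner \emph{unpaired} if in each evaluation it chooses only the task and the point, while the sample is drawn from that task uniformly and independently. Experience replay with random minibatches from the full history is unpaired. This remains so with any optimizer, task weighting or schedule that uses one gradient per draw.

\begin{theorem}[Error of ordinary replay]\label{thm:unpaired}
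Suppose that the learner in Theorem~\ref{thm:lower} is unpaired. Then, already for $L=1$, there are a task sequence and a round $t\in(T/2,T]$ such that
\[
\E\,\G_t\ge\frac{c\,\min\{(sT)^{-1/3},\,s^{-1/2}\}}{\sqrt{\log(QT)}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:unpaired}.

\textbf{Revisiting a stored sample is worth more than drawing a new one.} For smooth losses and constant $s$, ordinary replay has worst-case gap $\tilde\Omega(T^{-1/3})$, whereas multiscale rehearsal achieves $\tilde O(T^{-1/2})$. Evaluating one sample at an old and a new model cancels noise that independent draws cannot cancel.

Solving the first two theorems for $s$ gives the amount of rehearsal that a target accuracy requires.

\begin{proposition}[Required rehearsal scale]
Let $T\ge6$, $\varepsilon\in(0,1)$ and $p\ge C\log(T/\varepsilon)$. Among learners making at most $e^{cp}$ evaluations, the smallest rehearsal scale that guarantees $\E\,\G_t\le\varepsilon$ for all $t\in(T/2,T]$ is
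\[
1+\frac{\min\{\sqrt p,\;L,\;1/\varepsilon,\;T\}}{T\varepsilon^2},
\]
up to a factor polylogarithmic in $T/\varepsilon$.
\end{proposition}

\begin{proof}
For any $\varepsilon'>0$, the inequality $\sqrt{\kappa_T/(sT)}\le\varepsilon'$ is equivalent to $sT\ge\min\{\sqrt p,L,1/\varepsilon',T\}/\varepsilon'^2$. Apply Theorem~\ref{thm:lower} with $\varepsilon'=C\varepsilon$. Apply Theorem~\ref{thm:upper} with $\varepsilon'=c\varepsilon/\Lambda^2$ and $\delta=\varepsilon/4$, using $\G_t\le2$ on the failure event.
\end{proof}

One offline run of stochastic gradient descent costs about $\varepsilon^{-2}$ evaluations. Apart from one evaluation per task, continual learning therefore costs $\min\{\sqrt p,L,1/\varepsilon,T\}$ offline runs.

\section{Scope for Practical Models}

Theorem~\ref{thm:upper} covers squared, logistic, cross-entropy and hinge losses for norm-bounded linear models with bounded features and labels. This includes heads on frozen networks and linearized networks. The lower bounds are worst-case statements over all convex losses, and a particular loss may be easier. We prove nothing about non-convex training and report no experiments.

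Only evaluations are counted. For smooth losses, each step needs $O(p)$ further arithmetic. For non-smooth losses, each step computes the mean of a log-concave density, which is much more expensive. The learner also stores old samples and iterates. We have not optimized storage or logarithmic factors.

\section{Conclusion}

We have characterized the optimal use of rehearsal in convex continual learning. With smooth losses, a learner can follow joint training at nearly the cost of one offline run. Without smoothness, the cost grows as the square root of capacity until it meets that of periodic retraining. Ordinary replay gains essentially nothing over retraining in the worst case, so the way in which samples are replayed changes the exponent of the error.

\appendices

\section{Two Auxiliary Lemmas}\label{app:tools}

We use two facts about log-concave measures. First, let $u$ have density proportional to $e^{-V(u)-p\|u\|^2/2}$ on $W$, with $V$ convex. Then $\ip gu$ is log-concave and has variance at most $\|g\|^2/p$ \cite{bl}. Second, a real log-concave variable satisfies $(\E|X|^q)^{1/q}\le Cq\,\E|X|$ for all $q\ge1$ (Borell's lemma, see \cite[Ch.~2]{bgvv}). Expanding the exponential gives
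\begin{equation}\label{eq:borell}
\E\big[X^2e^{2\theta|X|}\big]\le C(\E|X|)^2\qquad\text{if }0\le\theta\,\E|X|\le c.
\end{equation}

The upper bound treats two cases in parallel:
\[
\text{(a)}\quad\kappa=\sqrt p,\ \ \psi(g,x)=|\ip gx|;\qquad\qquad
\text{(b)}\quad\kappa=L<\infty,\ \ \psi(g,x)=\|g\|^2/L.
\]

\begin{lemma}[Online rules]\label{lem:online}
Fix $\alpha\in(0,1]$ and $M\ge1$. In step $j=1,\dots,n$, a convex $M$-Lipschitz function $c_j$ on $W$ is revealed, a point $w_j\in W$ is chosen, and then a vector $g_j$ with $\|g_j\|\le4$ is revealed. In each of the cases (a) and (b) there is a deterministic rule such that, for all $u\in W$,
\[
\sum_j\big[\ip{g_j}{w_j-u}+c_j(w_j)-c_j(u)\big]\le\alpha\sum_j\psi(g_j,w_j-u)+\frac{C\kappa\log(9Mn)}\alpha.
\]
\end{lemma}

\begin{proof}
(a) Let $\pi_0$ be the probability measure on $W$ with density proportional to $e^{-p\|u\|^2/2}$. Let $\theta=c\alpha\sqrt p$ with $c$ small. Put
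\[
X_j(u)=\ip{g_j}{w_j-u},\qquad
\Phi_j(u)=\sum_{i\le j}\big[X_i(u)-\alpha|X_i(u)|+c_i(w_i)-c_i(u)\big].
\]
Each $\Phi_j$ is concave. The rule chooses $w_j$ as the mean of $\pi_j\propto e^{\theta(\Phi_{j-1}-c_j)}\pi_0$. For $Z_j=\int e^{\theta\Phi_j}d\pi_0$ we have
\[
\frac{Z_j}{Z_{j-1}}=\frac{\E_{\pi_j}e^{\theta(X_j-\alpha|X_j|)}}{\E_{\pi_j}e^{\theta(c_j(u)-c_j(w_j))}}.
\]
The denominator is at least $1$ by Jensen's inequality. Under $\pi_j$, the variable $X_j$ is centered and log-concave, and $\mu:=\E_{\pi_j}|X_j|\le4/\sqrt p$. By $e^y\le1+y+y^2e^{|y|}/2$ and \eqref{eq:borell}, the numerator is at most $1-\theta\alpha\mu+C\theta^2\mu^2$. This is at most $1$ because $\theta\mu\le4c\alpha$. Hence $Z_n\le1$.

Let $\omega=1/(9Mn)$. The function $\Phi_n$ is $\omega^{-1}$-Lipschitz, so $\Phi_n\ge\Phi_n(u)-2$ on $(1-\omega)u+\omega W$. This set has $\pi_0$-measure at least $\omega^pe^{-p/2}$. Thus $\Phi_n(u)\le2+\frac p\theta(\frac12+\log\frac1\omega)$, which is the claim.

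(b) Let $\lambda=L/\alpha$. The rule chooses the minimizer $w_j$ over $W$ of
\[
\Psi_j(u)=\tfrac\lambda2\|u\|^2+\sum_{i<j}\ip{g_i}u+\sum_{i\le j}c_i(u).
\]
Put $m_j=\min_W(\Psi_j+\ip{g_j}\cdot)$ and $m_0=0$. By strong convexity,
\[
m_j\ge\Psi_j(w_j)+\ip{g_j}{w_j}-\frac{\|g_j\|^2}{2\lambda}\ge m_{j-1}+c_j(w_j)+\ip{g_j}{w_j}-\frac{\|g_j\|^2}{2\lambda}.
\]
Sum over $j$ and use $m_n\le\lambda/2+\sum_j[\ip{g_j}u+c_j(u)]$.
\end{proof}

Write $\E_j$ and $\Pr_j$ for expectation and probability given everything before the random draw of step $j$. If $Y_j\in[0,1]$ is adapted, then $\E_je^{Y_j}\le e^{2\E_jY_j}$. Hence $\E\exp\sum_j(Y_j-2\E_jY_j)\le1$, and with probability at least $1-\delta$,
\begin{equation}\label{eq:chernoff}
\sum_jY_j\le2\sum_j\E_jY_j+\log(1/\delta).
\end{equation}

\begin{lemma}[Uniform deviation]\label{lem:dev}
Let $x_1,\dots,x_n$ be adapted random affine functions on $\R^p$ with $\|\nabla x_j\|\le4$ and $|x_j|\le8$ on $W$. With probability at least $1-\delta$, for all $u\in W$,
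\[
\sum_j|x_j(u)|\le32\sum_j\E_j|x_j(u)|+C\sqrt p\,\log(2n/\delta).
\]
\end{lemma}

\begin{proof}
Let $h$ range over the powers of two in $[1/n,8]$. For each $h$ there are a probability measure $\Pi$ and probability measures $\Pi_u$, $u\in W$, with two properties. First, $\KL(\Pi_u\|\Pi)\le C\min\{p,h^{-2}\}\log(2n)$. Second, every affine $x$ with $\|\nabla x\|\le4$ satisfies
\begin{equation}\label{eq:margin}
\Pi_u\{z:|x(z)-x(u)|>h/4\}\le1/n.
\end{equation}
Indeed, if $h^{-2}\le p$, take Gaussians centered at $0$ and at $u$ with covariance $h^2I/(512\log(2n))$. Otherwise let $\Pi$ be uniform on an $h/16$-net of $W$ with at most $(33n)^p$ points, and let $\Pi_u$ be the point mass at a nearest net point.

Let $Y_j(z)=\one\{|x_j(z)|\ge h/2\}$ and $U(z)=\sum_j(Y_j(z)-2\E_jY_j(z))$. By Fubini's theorem and Markov's inequality, $\int e^Ud\Pi\le1/\delta'$ with probability at least $1-\delta'$. On this event the Donsker--Varadhan inequality gives $\int U\,d\Pi_u\le\KL(\Pi_u\|\Pi)+\log(1/\delta')$ for all $u$. Using \eqref{eq:margin} on both terms of $U$, we obtain
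\[
\sum_j\one\{|x_j(u)|\ge h\}\le2\sum_j\Pr\nolimits_j\{|x_j(u)|\ge h/4\}+3+C\min\{p,h^{-2}\}\log(2n)+\log(1/\delta').
\]
Take $\delta'=\delta/(4+\log_2n)$ and a union bound over $h$. Multiply by $2h$ and sum over $h$. The claim follows from $\sum_hh\min\{p,h^{-2}\}\le4\sqrt p$ and from the following bounds, valid for $y\in[0,8]$:
\[
y\le\frac2n+2\sum_hh\one\{y\ge h\},\qquad\sum_hh\one\{y\ge h/4\}\le8y.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The learner uses only gradients, so we may add a constant to each sample loss and assume $1\le f\le3$ on $W$. With $\Delta_0=0$, it follows that
\begin{equation}\label{eq:drift}
|\Delta_t(u)-\Delta_\tau(u)|\le2(t-\tau)\qquad(0\le\tau\le t,\ u\in W).
\end{equation}
Use whichever of the cases (a) and (b) gives $\kappa=\min\{\sqrt p,L\}$.

\subsection{One session}

Write $f^a(u)=f(a)+\ip{\nabla f(a)}{u-a}$ for the tangent plane of $f$ at $a$. On $W$ we have $-1\le f^a\le f$. Extend this notation and $\nabla$ to $S_t$ by linearity.

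Fix a session $(v,\tau)$. Condition on tasks $1,\dots,\tau$ and on everything before the session starts. The rest of the session depends only on its own fresh draws, which is why adaptively chosen tasks are allowed. Let $A=\frac1n\sum_jS_\tau^{w_j}$. Let $A'$ be the same function for the parent, or $0$ if there is none. Define two nonnegative functions on $W$ by
\[
B=S_\tau-A,\qquad B^\circ=S_\tau-A'.
\]
With $(i,f,a)$ denoting the draws of step $j$, define the affine functions
\[
d_j=f^{w_j}-\one\{i\le\tau'\}f^a,\qquad\xi_j=d_j-\E_jd_j,\qquad X=\frac\tau n\sum_j\xi_j.
\]
Then $\nabla d_j=g_j$ and $\tau\E_jd_j=S_\tau^{w_j}-A'$. Therefore
\begin{equation}\label{eq:telescope}
G-\nabla A=(G'-\nabla A')+\nabla X.
\end{equation}
The session runs the rule of Lemma~\ref{lem:online} on the vectors $g_j$, with $c_j(u)=\ip{G'}u/\tau$. Since $\|g_j\|\le2$ and there are fewer than $H$ ancestors, $\|G'\|/\tau\le2H$.

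\begin{lemma}\label{lem:session}
There is an absolute constant $C_0\ge1$ for which the following holds. Let $\Gamma=C_0^2\kappa\Lambda$ and $\beta\in(0,1]$, and run the rule with $\alpha=\beta/C_0$. With probability at least $1-\delta/(4T)$, for all $u\in W$,
\begin{align}
|X(u)|&\le\beta\big(B(u)+B^\circ(u)\big)+\frac{\tau\Gamma}{\beta n},\label{eq:s1}\\
\frac1n\sum_j\ip{\nabla S_\tau(w_j)+G'-\nabla A'}{w_j-u}
&\le\beta\Big(B(u)+B^\circ(u)+\frac1n\sum_jB^\circ(w_j)\Big)+\frac{\tau\Gamma}{\beta n}.\label{eq:s2}
\end{align}
\end{lemma}

\begin{proof}
We use a bounded number of events, each with failure probability $\delta/(CT)$. Since $n\le sT$, every logarithm that occurs is $O(\Lambda)$. Define
\[
P_j(u)=\E_j\big[(f-f^{w_j})(u)+(f-\one\{i\le\tau'\}f^a)(u)\big].
\]
This function is convex, $4$-Lipschitz on $W$, and determined before the draw of step $j$. Also,
\begin{equation}\label{eq:P}
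\frac\tau n\sum_jP_j=B+B^\circ,\qquad\tau P_j(w_j)=B^\circ(w_j).
\end{equation}
The two terms inside $P_j$ are nonnegative on $W$, and $d_j$ is their difference. Hence $\E_j|d_j(u)|\le P_j(u)$ and $\E_j|\xi_j(u)|\le2P_j(u)$. Both $d_j$ and $\xi_j$ have slope at most $4$ and absolute value at most $8$ on $W$.

\emph{Step 1: the penalty.} Let $(x_j)$ be $(d_j)$ or $(\xi_j)$, and let $z_j\in W$ be a predictable sequence. We claim that, with the stated probability, for all $u\in W$,
\begin{equation}\label{eq:penalty}
\sum_j\psi(\nabla x_j,z_j-u)\le C_1\sum_j\big(P_j(u)+P_j(z_j)\big)+C_1\kappa\Lambda,
\end{equation}
where $C_1$ is an absolute constant. In case (a) the summand is at most $|x_j(u)|+|x_j(z_j)|$. Apply Lemma~\ref{lem:dev} to the first term and \eqref{eq:chernoff} to the second.

In case (b), convexity and smoothness give $\|\nabla f(u)-\nabla f(w)\|^2\le2L(f-f^w)(u)$. So for $i\le\tau'$ and every $u$,
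\[
\|g_j\|^2\le4L\big[(f-f^{w_j})(u)+(f-f^a)(u)\big].
\]
For $i>\tau'$ we have $\|g_j\|^2\le1\le f(u)$. Thus $\E_j\|\nabla x_j\|^2\le4LP_j(u)$ for all $u\in W$. Now \eqref{eq:chernoff}, applied to $\|\nabla x_j\|^2/16$, proves the claim.

\emph{Step 2: noise along a predictable sequence.} We have $\E_j\xi_j(z_j)^2\le16P_j(z_j)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the products of the factors $\exp(\pm\alpha\xi_j(z_j)/16-\alpha^2P_j(z_j)/16)$ are supermartingales. So, with the stated probability,
\begin{equation}\label{eq:freedman}
\Big|\sum_j\xi_j(z_j)\Big|\le\alpha\sum_jP_j(z_j)+C\Lambda/\alpha.
\end{equation}

\emph{Step 3: noise at all points.} For the analysis only, run a second copy of the rule, on the vectors $-\nabla\xi_j$ and the functions $(C_1+1)\alpha P_j$. Its iterates $z_j$ are predictable. Lemma~\ref{lem:online} and \eqref{eq:penalty} give, for all $u\in W$,
\[
\sum_j\xi_j(u)\le\sum_j\big[\xi_j(z_j)-\alpha P_j(z_j)\big]+(2C_1+1)\alpha\sum_jP_j(u)+C\kappa\Lambda/\alpha.
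\]
The first sum on the right is bounded by \eqref{eq:freedman}. Repeating the argument with $-\xi_j$ yields
\begin{equation}\label{eq:uniform}
\Big|\sum_j\xi_j(u)\Big|\le C\alpha\sum_jP_j(u)+C\kappa\Lambda/\alpha\qquad(u\in W).
\end{equation}

\emph{Step 4: regret.} We have
\[
\sum_j\ip{\E_jg_j+G'/\tau}{w_j-u}=\sum_j\ip{g_j+G'/\tau}{w_j-u}-\sum_j\xi_j(w_j)+\sum_j\xi_j(u).
\]
Bound the first sum on the right by Lemma~\ref{lem:online} and \eqref{eq:penalty}, the second by \eqref{eq:freedman}, and the third by \eqref{eq:uniform}. The total is at most $C\alpha\sum_j(P_j(u)+P_j(w_j))+C\kappa\Lambda/\alpha$.

Let $C_0$ exceed the constants here and in \eqref{eq:uniform}, which do not depend on $\alpha$. Multiplying both bounds by $\tau/n$ and using \eqref{eq:P} proves the lemma.
\end{proof}

\subsection{Induction over sessions}

Put $R_t=\sqrt{8H\Gamma t/s}$. Run session $(v,\tau)$ only if $2^v\ge20HR_\tau$, and then with $\beta=R_\tau/2^v$. The parent of such a session is also run. Moreover $s2^v\ge20H$, so $n\ge s2^v/(8H)$. Consequently
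\begin{equation}\label{eq:tuning}
\beta\le\frac1{20H},\qquad\beta2^v=R_\tau,\qquad\frac{\tau\Gamma}{\beta n}\le R_\tau.
\end{equation}
There are at most $2T$ sessions, so with probability at least $1-\delta/2$ all completed sessions satisfy \eqref{eq:s1} and \eqref{eq:s2}. On this event we prove, parents first, that each completed session satisfies on $W$
\begin{equation}\label{eq:invariant}
B\le2\Delta_\tau+300HR_\tau,\qquad|X|\le4\beta\Delta_\tau+52R_\tau,\qquad
\bar\Delta:=\frac1n\sum_j\Delta_\tau(w_j)\le322HR_\tau.
\end{equation}

Write $R=R_\tau$, and recall that $\tau-\tau'\le3\cdot2^v$. The first bound for the parent and \eqref{eq:drift} give
\[
B^\circ=(S_{\tau'}-A')+(S_\tau-S_{\tau'})\le2\Delta_{\tau'}+300HR+3(\tau-\tau')\le2\Delta_\tau+300HR+21\cdot2^v.
\]
This also holds if there is no parent. By \eqref{eq:tuning},
\begin{equation}\label{eq:Bcirc}
\beta B^\circ\le2\beta\Delta_\tau+36R.
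\end{equation}

Let $E$ be the sum of the functions $X$ of all proper ancestors. By \eqref{eq:telescope}, $\nabla E=G'-\nabla A'$. An ancestor $(v_*,\tau_*)$ satisfies $\tau-\tau_*\le3(2^v+\dots+2^{v_*-1})\le3\cdot2^{v_*}$. By the induction hypothesis, \eqref{eq:drift} and \eqref{eq:tuning}, its contribution to $|E|$ is at most
\[
4\beta_*(\Delta_\tau+6\cdot2^{v_*})+52R\le\frac{\Delta_\tau}{5H}+76R.
\]
Hence $|E|\le\Delta_\tau/5+76HR$ on $W$.

The left side of \eqref{eq:s2} equals
\[
\bar\Delta-\Delta_\tau(u)+B(u)+\frac1n\sum_jE(w_j)-E(u).
\]
Insert the bound on $|E|$, \eqref{eq:Bcirc} and $\beta\le1/20$. This gives
\[
0.7\,\bar\Delta+0.95\,B(u)\le1.3\,\Delta_\tau(u)+225HR\qquad(u\in W).
\]
Both terms on the left are nonnegative. Dropping the first proves the bound on $B$. Taking $u$ to minimize $S_\tau$ proves the bound on $\bar\Delta$. Finally $\beta B\le2\beta\Delta_\tau+15R$, so \eqref{eq:s1} and \eqref{eq:Bcirc} prove the bound on $X$. This completes the induction.

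\subsection{Outputs and budget}

In round $t$, let $v\ge0$ be the least integer with $2^v\ge20HR_t$. Then $2^v-1\le40HR_t$, and every level-$v$ session starting by round $t$ is run. Take the model of the latest completed one. Its starting round satisfies $t-\tau\le2(2^v-1)$. If there is none, take any point of $W$ and $\tau=0$, for which the same inequality holds. By convexity, \eqref{eq:invariant} and \eqref{eq:drift}, this model has $\Delta_t\le482HR_t$. Its gap is therefore at most
\begin{equation}\label{eq:first}
C\Lambda^2\sqrt{\min\{\sqrt p,L\}/(st)}.
\end{equation}

In parallel, for every pair $(v,\tau)$, run $n$ steps of projected stochastic gradient descent on $S_\tau/\tau$ from scratch, in the rounds of that session. With step size $n^{-1/2}$ its regret is $O(\sqrt n)$. By Azuma's inequality, with probability at least $1-\delta/2$, all the averaged iterates satisfy $\Delta_\tau\le C\tau\Lambda/\sqrt{s2^v}$. If $n=0$, this bound holds for any point of $W$. In round $t$, use the latest completed run on the least level $v\ge0$ with $2^v\ge(t^2/s)^{1/3}$, with the same convention if there is none. By \eqref{eq:drift}, its gap is at most
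\begin{equation}\label{eq:second}
\frac{C\Lambda}{\sqrt{s2^v}}+\frac{4(2^v-1)}t\le C\Lambda\min\{(st)^{-1/3},s^{-1/2}\}.
\end{equation}
The learner outputs the model with the smaller of the guarantees \eqref{eq:first} and \eqref{eq:second}. Their minimum is at most $C\Lambda^2\sqrt{\kappa_t/(st)}$.

The two methods have $2H$ levels in total. Deal the $s$ evaluations of each round to these levels cyclically, continuing the cycle from round to round. In any $2^v$ consecutive rounds each level receives at least $\lfloor s2^v/(2H)\rfloor\ge2n$ evaluations, which is enough for $n$ steps. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The first half of the stream hides a separate estimation problem in each of many spherical caps. The second half moves the joint optimum from cap to cap. Each evaluation gives information about at most one cap.

\subsection{Construction}

Let $T_0=\lfloor T/2\rfloor\ge T/3$, and set
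\begin{equation}\label{eq:kz}
k=\lceil\kappa_T/8\rceil,\qquad z=\tfrac1{24}\sqrt{kT/s}.
\end{equation}
Define
\[
m=k^2,\quad\ell=\lceil2z\rceil,\quad\gamma=\frac z\ell\le\frac12,\quad\rho=\frac{k\ell}{T_0},\quad b=\frac1{100k},\quad\lambda=\frac b4,\quad K=\Big\lfloor\frac{T-T_0}\ell\Big\rfloor.
\]
We have $k\le\kappa_T$ and $m\le p/2$. Since $k^3\le sT$ and $T\ge6$, we also have $k\ell\le k+2kz\le T/8+1+T/12\le T_0$. Thus $\rho\le1$ and $K\ge T/(4\ell)$.

Write $w=(x,y)\in\R^{p-m}\times\R^m$. Since $p\ge C\log(QT)$, there are $M=QT$ unit vectors $u_1,\dots,u_M\in\R^{p-m}$ with pairwise inner products at most $0.1$. Independent random unit vectors have this property with positive probability. Draw independent uniform signs $\theta_{a,j}$ for $a\le M$ and $j\le m$.

Each of the first $T_0$ tasks has $N=\lceil Cs\rceil$ samples. Given $\theta$, each of these \emph{old samples} receives an independent label for every $a\le M$. The label is blank with probability $1-\rho$. It equals $(j,\sigma)\in\{1,\dots,m\}\times\{\pm1\}$ with probability $\rho(1+\gamma\sigma\theta_{a,j})/(2m)$. Define
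\[
\mu(w)=(\|y\|_\infty-b)_+,\qquad h_{a,j,\sigma}(w)=\frac{\ip{u_a}x-0.82}k-\sigma y_j.
\]
For an old sample, let $g$ be the maximum of $\mu$ and the functions $h_{a,j,\sigma}$ given by its nonblank labels. It is convex and $\sqrt2$-Lipschitz. The loss of the sample is $g_\lambda+\mu_\lambda$, where
\[
g_\lambda(w)=\min_{w'}\Big\{g(w')+\frac{\|w-w'\|^2}{2\lambda}\Big\}
\]
is the Moreau envelope. We use its standard properties. It is convex and $\lambda^{-1}$-smooth, and it inherits the Lipschitz bound of $g$. The minimizer $w'$ lies within $\sqrt2\lambda$ of $w$, and $\nabla g_\lambda(w)=(w-w')/\lambda\in\partial g(w')$. Since $\mu$ is nonnegative and $1$-Lipschitz, $(\mu-\lambda/2)_+\le\mu_\lambda\le\mu$.

Independently, draw distinct indices $a_1,\dots,a_K$ uniformly from $\{1,\dots,M\}$, and put $u_{a_0}=0$. After round $T_0$ come $K$ epochs of $\ell$ tasks each. Every task in epoch $r$ has the single loss $\ip{u_{a_{r-1}}-u_{a_r}}x$. Any remaining tasks have loss zero. At the end $t_r=T_0+r\ell$ of epoch $r$, the tasks after $T_0$ sum to $-\ell\ip{u_{a_r}}x$.

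All losses are $3$-Lipschitz and $800k$-smooth. After division by $800$ they satisfy Assumptions~\ref{as:convex} and~\ref{as:smooth}. This changes only the constant in the theorem, so we work with the unscaled losses.

\subsection{One evaluation sees one cap}

Say that $w\in W$ \emph{probes} $a$ if $\ip{u_a}x>0.8$. A point probes at most one index, since $\|u_a+u_{a'}\|\le\sqrt{2.2}<1.6$ for $a\ne a'$. If $w$ does not probe $a$, every point $w'=(x',y')$ within $2\lambda$ of $w$ has $\ip{u_a}{x'}\le0.81$. At such a point,
\[
h_{a,j,\sigma}(w')\le|y'_j|-b\le\mu(w').
\]
Hence the value and gradient of an old sample at $w$ depend only on its label for the probed index. If no index is probed, they depend on no label.

\subsection{A small gap reveals the signs}

Fix $r$, write $a=a_r$, and let $w^\circ=(0.9u_a,b\theta_a)\in W$. This point probes $a$, and $\mu(w^\circ)=0$. If a sample's label for $a$ is blank, then $g(w^\circ)=0=\min g$, so $\nabla g_\lambda(w^\circ)=0$. If the label is $(j,\sigma)$, then within distance $2\lambda$ of $w^\circ$ we have $h_{a,j,\sigma}\ge7b-4\lambda>2\lambda\ge\mu$. So $g=h_{a,j,\sigma}$ there, and $\nabla g_\lambda(w^\circ)=(u_a/k,-\sigma e_j)$.

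The average of $\nabla g_\lambda(w^\circ)$ over all old samples is therefore
\[
(\rho u_a/k,\;-\rho\gamma\theta_a/m)+\nu_r,\qquad\text{where}\quad\E\|\nu_r\|^2\le\frac{2\rho}{NT_0}.
\]
Bound each $g_\lambda$ from below by its tangent plane at $w^\circ$. Since $T_0\rho/k=\ell$, the later tasks cancel the mean slope in $x$. For every $w=(x,y)\in W$ we get
\[
S_{t_r}(w)-S_{t_r}(w^\circ)\ge T_0\Big[\frac{\rho\gamma}m\sum_j(b-\theta_{a,j}y_j)+\mu_\lambda(w)-2\|\nu_r\|\Big].
\]
Now $b-\theta_{a,j}y_j\ge b\one\{\theta_{a,j}y_j\le0\}-\mu(w)$ and $\mu_\lambda\ge\rho\gamma(\mu-b/8)$. Also $T_0\rho\gamma b=z/100$. Let $\varphi_r$ be the fraction of indices $j$ for which the output $\hat w_{t_r}=(x,y)$ has $\theta_{a,j}y_j\le0$. Then
\begin{equation}\label{eq:gap}
T\G_{t_r}\ge\frac z{100}\Big(\varphi_r-\frac18\Big)-2T_0\|\nu_r\|.
\end{equation}

\subsection{The signs cannot be learned}

Strengthen the oracle so that an evaluation of an old sample reveals its label for the probed index. Let $V_r$ count the evaluations of old samples that probe $a_r$. Rehearsals contribute at most $sT$ to $\sum_rV_r$. All other evaluations of old samples occur by round $T_0$, when the transcript is independent of $a_1,\dots,a_K$. Hence
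\begin{equation}\label{eq:probes}
\sum_r\E V_r\le sT+QK/M\le2sT.
\end{equation}

Condition on $a_1,\dots,a_K$ and on the learner's random seed. Flipping $\theta_{a_r,j}$ changes only the law of the labels for $a_r$. The divergence for one label is
\[
\frac\rho m\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3\rho\gamma^2}m,
\]
and seeing a label again adds nothing. By the chain rule, the divergence between the transcript laws under $\theta$ and under the flipped signs is at most $3\rho\gamma^2/m$ times the conditional mean of $V_r$ under $\theta$. Average over $r$, $j$, $\theta$ and the conditioning. By \eqref{eq:probes}, the mean divergence is at most
\[
\frac{6\rho\gamma^2sT}{Km}\le\frac{72z^2s}{kT}=\frac18.
\]
By Pinsker's and Jensen's inequalities, the mean total variation distance is at most $1/4$. A test between two equally likely laws at distance $D$ errs with probability at least $(1-D)/2$. Hence $\frac1K\sum_r\E\varphi_r\ge3/8$.

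For $N\ge Cs$ we have $2T_0\E\|\nu_r\|\le2\sqrt{2k\ell/N}\le2\sqrt{T/N}\le z/800$. By \eqref{eq:gap}, some $r$ satisfies
\[
\E\,\G_{t_r}\ge\frac z{800T}\ge c\sqrt{\frac{\kappa_T}{sT}}.
\]
This is an average over task sequences, so the bound holds for some fixed sequence. \qed

\section{Proof of Theorem~\ref{thm:unpaired}}\label{app:unpaired}

Carry out the construction of Appendix~\ref{app:lower} in the first $d=\lceil C\log(QT)\rceil\le p$ coordinates, replacing \eqref{eq:kz} by
\[
k=1,\qquad z=\frac c{\sqrt d}\min\big\{(T^2/s)^{1/3},\,(T^2/s)^{1/2}\big\}.
\]
For small $c$ we again have $\ell\le T_0$. Let $F_\theta=\E[g_\lambda+\mu_\lambda\mid\theta]$. Give each old sample the loss
\[
F_\theta(w)+\ip\zeta w+\zeta_0,\qquad\zeta\sim\mathcal N(0,I_d/d),\quad\zeta_0\sim\mathcal N(0,1),
\]
with all noise variables independent, and replace $\zeta$ by $0$ if $\|\zeta\|>2$. After division by $800$, the losses satisfy both assumptions with $L=1$. The proof of \eqref{eq:gap} applies, with $\nu_r$ now the average of the vectors $\zeta$. Thus $\E\|\nu_r\|\to0$ as the task size $N$ grows.

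Consider the ideal experiment in which every evaluation of an old task receives fresh, untruncated Gaussian noise. An unpaired learner draws some old sample twice with probability at most $Q^2/N$. It meets a truncated vector with probability at most $Qe^{-d/2}$. For large $N$, the real and ideal experiments can therefore be coupled to agree with probability at least $15/16$.

Flipping the sign $\theta_{a_r,1}$ changes the law of the label for $a_r$ by $\rho\gamma$ in total variation. The values and gradients of $g_\lambda$ on $W$ are bounded by a constant. So the flip changes $F_\theta(w)$ and $\nabla F_\theta(w)$ by at most $C\rho\gamma$ if $w$ probes $a_r$, and not at all otherwise. An ideal observation at $w$ is equivalent to the pair
\[
\big(\nabla F_\theta(w)+\zeta,\ \ F_\theta(w)-\ip{\nabla F_\theta(w)}w+\zeta_0\big).
\]
Each probe of $a_r$ thus contributes divergence at most $Cd\rho^2\gamma^2$. Inequality \eqref{eq:probes} still holds, so the mean divergence is at most
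\[
\frac{Cd\rho^2\gamma^2sT}K\le\frac{Cd\,z^2(2z+1)\,s}{T^2}\le\frac18
\]
when the constant in $z$ is small. As before, $\frac1K\sum_r\E\varphi_r\ge3/8$ in the ideal experiment. In the real experiment this average is at least $5/16$. For large $N$, \eqref{eq:gap} gives $\E\,\G_{t_r}\ge z/(800T)$ for some $r$. Fixing the task sequence completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{mccloskey} M.~McCloskey and N.~J. Cohen, ``Catastrophic interference in connectionist networks: The sequential learning problem,'' \emph{Psychology of Learning and Motivation}, vol.~24, pp.~109--165, 1989.

\bibitem{rolnick} D.~Rolnick, A.~Ahuja, J.~Schwarz, T.~Lillicrap, and G.~Wayne, ``Experience replay for continual learning,'' in \emph{NeurIPS}, 2019.

\bibitem{he} J.~He, L.~Bai, and X.~Yang, ``Understanding the role of rehearsal scale in continual learning under varying model capacities,'' arXiv:2602.20791, 2026.

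\bibitem{prabhu} A.~Prabhu \emph{et al.}, ``Computationally budgeted continual learning: What does matter?'' in \emph{CVPR}, 2023.

\bibitem{ibrahim} A.~Ibrahim \emph{et al.}, ``Simple and scalable strategies to continually pre-train large language models,'' \emph{Transactions on Machine Learning Research}, 2024.

\bibitem{evron} I.~Evron, E.~Moroshko, R.~Ward, N.~Srebro, and D.~Soudry, ``How catastrophic can catastrophic forgetting be in linear regression?'' in \emph{COLT}, 2022.

\bibitem{lin} S.~Lin, P.~Ju, Y.~Liang, and N.~Shroff, ``Theory on forgetting and generalization of continual learning,'' in \emph{ICML}, 2023.

\bibitem{schliserman} M.~Schliserman and T.~Koren, ``Near-optimal last-iterate convergence of SGD in the smooth interpolation regime,'' arXiv:2610.25469, 2026.

\bibitem{banayeeanzade} A.~Banayeeanzade, M.~Soltanolkotabi, and M.~Rostami, ``Theoretical insights into overparameterized models in multi-task and replay-based continual learning,'' arXiv:2408.16939, 2024.

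\bibitem{deng} J.~Deng, Q.~Wu, P.~Ju, S.~Lin, Y.~Liang, and N.~Shroff, ``Unlocking the power of rehearsal in continual learning: A theoretical perspective,'' arXiv:2506.00205, 2025.

\bibitem{mahdaviyeh} Y.~Mahdaviyeh, J.~Lucas, M.~Ren, A.~S. Tolias, R.~Zemel, and T.~Pitassi, ``Replay can provably increase forgetting,'' in \emph{CoLLAs}, 2025.

\bibitem{chen} X.~Chen, C.~Papadimitriou, and B.~Peng, ``Memory bounds for continual learning,'' in \emph{FOCS}, 2022.

\bibitem{mavro} I.~Mavrothalassitis, S.~Skoulakis, L.~T. Dadi, and V.~Cevher, ``Efficient continual finite-sum minimization,'' in \emph{ICLR}, 2024.

\bibitem{besbes} O.~Besbes, Y.~Gur, and A.~Zeevi, ``Non-stationary stochastic optimization,'' \emph{Operations Research}, vol.~63, no.~5, pp.~1227--1244, 2015.

\bibitem{svrg} R.~Johnson and T.~Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{NeurIPS}, 2013.

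\bibitem{asi} H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar, ``Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry,'' in \emph{ICML}, 2021.

\bibitem{nor} A.~Nemirovski, S.~Onn, and U.~G. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Mathematics of Operations Research}, vol.~35, no.~1, pp.~52--78, 2010.

\bibitem{carmon} D.~Carmon, R.~Livni, and A.~Yehudayoff, ``The sample complexity of ERMs in stochastic convex optimization,'' arXiv:2311.05398, 2023.

\bibitem{sakaue} S.~Sakaue, ``Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization,'' arXiv:2611.27572, 2026.

\bibitem{metagrad} T.~van Erven and W.~M. Koolen, ``MetaGrad: Multiple learning rates in online learning,'' in \emph{NeurIPS}, 2016.

\bibitem{njls} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM Journal on Optimization}, vol.~19, no.~4, pp.~1574--1609, 2009.

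\bibitem{langford} J.~Langford and J.~Shawe-Taylor, ``PAC-Bayes \& margins,'' in \emph{NeurIPS}, 2002.

\bibitem{feldman} V.~Feldman, ``Generalization of ERM in stochastic convex optimization: The dimension strikes back,'' in \emph{NeurIPS}, 2016.

\bibitem{bl} H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{Journal of Functional Analysis}, vol.~22, no.~4, pp.~366--389, 1976.

\bibitem{bgvv} S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou, \emph{Geometry of Isotropic Convex Bodies}. American Mathematical Society, 2014.

\end{thebibliography}

\end{document}
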